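# Winning almost for free against regressed virtual values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who ranks bids by a regression fit of their virtual values, when one bidder commits to a strategy and the competition is fixed. Nedelec, El Karoui and Perchet (2019) introduced the affine least-squares version of this auction and found numerical gains similar to those in the Myerson auction. We show that the supremum of the bidder's utility is her entire expected value, whatever the competition. For a seller who knows the bid distribution, this holds for every $L^p$ loss with $1<p<\infty$ and for every model satisfying a closure condition and a bounded-complexity condition. These conditions cover monotone polynomials and free-knot splines of fixed size, and monotone fixed-size neural networks with standard activations and a skip connection. For the affine fit computed from $N$ past bids, we prove matching upper and lower bounds. Against bounded competition, the smallest possible shortfall from the expected value has order $(\log N/N)^{1/3}$ for values bounded away from zero and $(\log N/N)^{2/5}$ for uniform values.

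## 1 Introduction

Advertising platforms tune their auctions on past bids. The revenue-maximizing auction ranks bidders by their virtual values, which are delicate to estimate. A tempting simplification is to approximate each virtual value by a line, a spline or a small network, and to rank by the approximation.

Nedelec, El Karoui and Perchet (2019), henceforth NEP, learn bidding strategies against several data-driven mechanisms by gradient descent. Two of these mechanisms are regression-based proxies for the boosted second price auction, and for them no optimum was available as a benchmark. We ask how far the learned strategies can be improved.

### 1.1 Framework

We use the steady-state model of NEP. One bidder commits to a map from values to bids. The seller sees the resulting bid distribution and computes a score function from it. The strategies and scores of the other bidders are fixed. The highest positive score wins, and the winner pays her threshold bid. Each single auction is truthful, so all the gains come from influencing the fit.

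### 1.2 Contributions

We first determine the value of the bidder's problem. Under assumptions (A1) and (A2) on the regression model, and for any $L^p$ loss with $1<p<\infty$, we construct bid distributions with arbitrarily small bids that receive arbitrarily large scores with probability close to one (Theorem 1). They have monotone hazard rates and do not depend on the competition. The bidder's utility approaches her expected value. If the competing bids have finite means, the seller's revenue approaches zero. Examples show that none of the three assumptions can be dropped.

We then prove a lower bound for a seller who computes the affine fit from $N$ bids. For bounded competition and value distributions with a power-law lower tail, Theorem 2 gives the exact order of the loss that every non-decreasing strategy must incur, including the logarithm. A strategy with three distinct bids attains it.

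### 1.3 Related work

Tang and Zeng (2018) and Abeille et al. (2018) showed that, for bidders who choose their distributions, the auction of Myerson (1981) becomes a first price auction in virtual values. Nedelec et al. (2018) introduced thresholding against monopoly reserves. In these auctions the bidder's utility vanishes when the competition becomes strong.

The boosted second price auction is due to Golrezaei et al. (2021). The closest work to ours is Section 4.2 of NEP, which defines the two regression proxies and studies them experimentally. Nedelec et al. (2021) give numerical attacks on the networks of Dütting et al. (2019). Those networks are trained on revenue, and our theorems do not apply to sellers who choose scores or boosts by maximizing revenue.

The sensitivity of least squares to leverage points is classical (Huber, 1981), and our construction uses that idea. Strategyproof regression (Dekel et al., 2010; Huang et al., 2026) studies agents who misreport labels. Here labels cannot be reported freely: the distribution of the inputs determines them, and they never exceed the bids. We know of no earlier solution of this best-response problem.

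## 2 The bidder's problem against a fitted score

### 2.1 Notations and setting

The value $X\ge0$ has a continuous cdf $F$ and a finite mean. A strategy is a non-decreasing map $\beta$ into $\mathbb R_+$, and $B=\beta(X)$ is the bid. Any bid distribution $F_B$ is obtained with $\beta=F_B^{-1}\circ F$. If both distributions have continuous positive densities on intervals, this strategy is increasing and differentiable, as in NEP.

We write $b_0$ for the bottom of the support of $B$. When $B$ has a positive density $f_B$ on an interval, its virtual value is
$$\psi_B(b)=b-\frac{1-F_B(b)}{f_B(b)} .$$
The distribution has a monotone hazard rate (MHR) if $f_B/(1-F_B)$ is non-decreasing.

A *model* $\mathcal H$ is a non-empty set of continuous non-decreasing functions on $\mathbb R_+$. Given an exponent $p$, a *fit* is any $g\in\mathcal H$ such that
$$\|\psi_B(B)-g(B)\|_p\le\inf_{h\in\mathcal H}\|\psi_B(B)-h(B)\|_p+1 .$$
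We consider strategies for which this infimum is finite. The slack guarantees that fits exist, and every exact minimizer is a fit. The first proxy of NEP is the exact minimizer for $p=2$ and affine $\mathcal H$.

Let $Z$ be the maximum of zero and the competing scores. It is finite and independent of $X$. The bidder wins when $B\ge b_0$ and $g(B)>Z$. She then pays the infimum of the bids that would have won, which lies in $[0,B]$. Her expected utility therefore satisfies
$$U(\beta)\le\mathbb E X .$$

For comparison, if the score is an increasing $\psi_B$ itself, Myerson's lemma gives
$$U(\beta)=\mathbb E\big[(X-\psi_B(B))\mathbf 1_{\psi_B(B)>Z}\big]\le\mathbb E(X-Z)_+ .\tag{1}$$
With $K$ uniform bidders on $[0,1]$, the other $K-1$ being truthful, this is at most $4/(K(K+1))$.

**Remark.** NEP describe their first objective as the Myerson objective with the fitted virtual value substituted in. If the substitution is made in both factors of (1), the bound in (1) persists. Actual payments, however, are governed by $\psi_B$ even when the allocation is governed by $g$. Throughout, $U$ is the actual utility.

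### 2.2 The affine fit

**Lemma 1.** *If $B$ and $\psi_B(B)$ are square integrable, the least-squares affine fit is*
$$g(b)=b_0+a\,(b-\mathbb EB),\qquad a=\frac12\left(1+\frac{(\mathbb EB-b_0)^2}{\operatorname{Var}B}\right).\tag{2}$$

*Proof.* Let $D=B-b_0$ and $w=(1-F_B)/f_B$. Fubini's theorem gives $\mathbb E\,w(B)=\mathbb ED$ and $\mathbb E[D\,w(B)]=\mathbb ED^2/2$. Since $\psi_B(B)-b_0=D-w(B)$, we get $\mathbb E\psi_B(B)=b_0$ and $\operatorname{Cov}(\psi_B(B),B)=\mathbb ED^2/2$. Dividing by $\operatorname{Var}B$ gives the slope. ∎

Formula (2) needs no density, and it is continuous in the minimum, the mean and the positive variance. We use it to define the affine fit of discrete and empirical distributions.

### 2.3 An example with three bids

**Lemma 2.** *Let $0<\pi<\delta\le1/6$ and $m>0$. Consider a distribution on the bids*
$$0,\qquad m\big(1-\sqrt{\pi/\delta}\big),\qquad m,$$
*where the first has mass in $[\pi/2,3\pi/2]$ and the second has mass in $[\delta/2,3\delta/2]$. Then (2) gives $g(m)\ge\frac m{48}\sqrt{\delta/\pi}$.*

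*Proof.* We have $b_0=0$, $\mathbb EB\ge m/2$ and $\operatorname{Var}B\le\mathbb E(m-B)^2\le3\pi m^2$. Hence $a\ge1/(24\pi)$. Moreover $m-\mathbb EB\ge m\sqrt{\pi\delta}/2$. ∎

The rare zero bids make the line steep, and the middle bids pull the mean below $m$.

For instance, let a uniform bidder bid $0$ with probability $10^{-4}$, bid $0.19$ with probability $0.04$, and bid $0.2$ otherwise. Then $g(0.2)>1.06$, which beats every truthful uniform competitor. Her utility is at least $\int_{0.0401}^1(x-0.2)\,dx>0.30$ for every $K$. For $K=4$, NEP report $0.079$ in the Myerson auction and similar uplifts against the affine fit.

## 3 The value of the problem for general models

A flexible model could treat the rare low bids separately, for example by spending a knot on them. We now show that a fixed amount of flexibility does not suffice.

### 3.1 The class of models

We make two assumptions.

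**(A1)** If $g\in\mathcal H$, then $b\mapsto\lambda g(b)+ab+c$ belongs to $\mathcal H$ for all $\lambda,a\ge0$ and $c\in\mathbb R$.

**(A2)** There is an integer $k$ with the following property. For each $g\in\mathcal H$, one can remove at most $k$ points from $(0,\infty)$ so that, on each remaining interval, $g$ is $C^3$ and either $g'''\ge0$ throughout or $g'''\le0$ throughout.

Both hold for the non-decreasing members of each of these families:

- polynomials of degree at most $d$, for any $d\ge1$;
- continuous splines of degree at most $d$ with a bounded number of knots, fixed or free;
- networks of a fixed architecture with ReLU, sigmoid, tanh or softplus activation, an affine output layer and a linear skip connection from input to output.

For piecewise polynomials, including ReLU networks, (A2) is immediate. For the smooth activations, the sets $\{g'''>0\}$ form a family definable in the real exponential field. This structure is o-minimal (Wilkie, 1996), so the sets have a uniformly bounded number of components (van den Dries, 1998, Chapter 3).

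### 3.2 Small bids with large scores

**Theorem 1.** *Let $\mathcal H$ satisfy (A1) and (A2), and let $1<p<\infty$. For every $\varepsilon\in(0,1)$ and $S>0$ there is an MHR bid distribution supported in $[0,\varepsilon]$, with a continuous density and a bounded virtual value, such that every fit $g$ satisfies*
$$\mathbb P\big(g(B)\ge S\big)\ge1-\varepsilon .$$

**Sketch of proof.** We pick a member of $\mathcal H$ that uses all the oscillations the model allows to the left of some point $u$. A thin left tail of bids has a virtual value close to a huge multiple of this function, and the fit must follow it. Having no oscillation left, the fit cannot flatten at $u$, where nearly all the bids lie. Placing a small fraction of these bids just below the others then forces the others to receive large positive scores. The full proof is in Appendix A.

**Corollary 1.** *Under the assumptions of Theorem 1, for every $F$, every law of $Z$ and every rule for selecting a fit,*
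$$\sup_\beta U(\beta)=\mathbb EX .$$
*If the highest competing bid $Y$ has a finite mean, the seller's total revenue tends to zero along a maximizing sequence.*

*Proof.* Use the distribution of Theorem 1 with $S=1/\varepsilon$. The event $\mathcal L$ that the bidder loses has probability at most $\varepsilon+\mathbb P(Z\ge1/\varepsilon)$, which tends to zero. Her utility is at least $\mathbb EX-\mathbb E[X\mathbf 1_{\mathcal L}]-\varepsilon$. The revenue is at most $\varepsilon+\mathbb E[Y\mathbf 1_{\mathcal L}]$. Integrability of $X$ and $Y$ gives both claims. ∎

In the experimental settings of NEP, the value against the affine fit is thus $1$ for exponential values and $1/2$ for uniform values, for every $K$. It stays the same for polynomial fits of every degree, whereas ranking by the exact virtual value obeys (1).

The construction also applies without strategic behavior. Take it as the value distribution of a truthful bidder who faces one uniform bidder. Revenue tends to zero, although offering the price $1/2$ to the second bidder earns $1/4$. These auctions therefore guarantee no positive fraction of the optimal revenue, even with two truthful MHR bidders. Eager monopoly reserves guarantee one half (Hartline and Roughgarden, 2009).

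### 3.3 The role of the assumptions

**Lemma 3.** *Theorem 1 becomes false if any one of (A1), (A2) and $p>1$ is removed.*

*Proof.* Take $\varepsilon=1/4$ and $S=1$, so that $\psi_B(B)\le B\le1/4$.

The continuous concave non-decreasing functions satisfy (A1). The functions $\lambda\min(b,t)+c$, with $\lambda\ge0$ and $t\in[0,\infty]$, satisfy (A2) and include all non-decreasing affine functions. Both models are closed under $g\mapsto\min(g,1/4)$. This operation strictly reduces the loss unless $g(B)\le1/4$ almost surely. So some fit, and every exact minimizer, has $g(B)\le1/4$.

For $p=1$, the identity has loss $\mathbb EB-b_0\le1/4$, so it is a fit. An exact minimizer satisfies $\mathbb E(g(B)-1/4)_+\le1/4$, and hence $\mathbb P(g(B)\ge1)\le1/3$. ∎

Truncation also gives the seller a simple safeguard. With the score $\min(g(b),b)$, the winner pays at least $Z$, which restores the bound $U\le\mathbb E(X-Z)_+$.

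### 3.4 Extension to fitted boosts

In the second proxy of NEP, the reserve $r$ is the monopoly price, and a linear fit of $\psi_B$ above $r$ supplies a boost $\gamma$. Among the bids that clear their reserves, the largest $\gamma b$ wins and pays its threshold.

**Lemma 4.** *If $\gamma$ is the slope of the least-squares line, with intercept, fitted above $r$, then $\sup_\beta U(\beta)=\mathbb EX$ against any fixed competition.*

*Proof.* Take the generalized Pareto law $\mathbb P(B>b)=(1-b/m)^{m^2}$ on $[0,m]$. Its virtual value $b-(m-b)/m^2$ is affine, so $\gamma=1+m^{-2}$ and $r=m/(1+m^2)$. As $m\to0$, she clears the reserve with probability $(m^2/(1+m^2))^{m^2}\to1$. Her boosted bid is then at least $\gamma r=1/m$, and she pays at most $m$. ∎

NEP's description could also mean a line through the origin. The computation of Lemma 1 then gives $\gamma=\frac12\big(1+r^2/\mathbb E[B^2\mid B\ge r]\big)\le1$. We do not solve that variant.

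## 4 A lower bound with finitely many bids

These strategies rely on rare bids, which a finite batch may miss. Suppose now that the seller draws $N$ independent bids from $F_B$ and applies (2) to their empirical distribution. Thus $b_0$ is the smallest observed bid. If all the observed bids are equal, she sets $a=1$.

Let $U_N(\beta)$ be the expected utility in a fresh, independent auction. The cost of giving up the lowest values is measured by
$$L(q)=\mathbb E\big[X\mathbf 1_{F(X)\le q}\big].$$

**Theorem 2.** *Suppose that $Z$ is bounded and $\mathbb P(Z>0)>0$. Suppose also that $L(q)=\Theta(q^{1+\alpha})$ as $q\to0$, for some $\alpha\ge0$. Then*
$$\mathbb EX-\sup_\beta U_N(\beta)=\Theta\left(\Big(\frac{\log N}{N}\Big)^{\kappa}\right),\qquad\kappa=\frac{1+\alpha}{3+2\alpha}.$$
*The supremum is over all non-decreasing strategies, and the constants depend on the laws of $X$ and $Z$. A strategy with three distinct bids attains this order.*

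Values bounded away from zero have $\kappa=1/3$. Uniform and exponential values have $\kappa=2/5$.

**Sketch of proof.** The upper bound follows from Lemma 2. For the lower bound, a better strategy would need a very small median bid and a small group of bids below the mean. We then find an event of probability at least of order $N^{-1/4}$ on which the lowest observed bid is either close to the median or accompanied by many comparable bids. In both cases the line is too flat, and the bidder loses the lower half of her values with constant probability. The full proof is in Appendix B.

## 5 Conclusion

Against the affine least-squares auction of NEP, and against every regression covered by Theorem 1, a single bidder can approach the largest utility that any auction with non-negative payments allows. Theorem 2 measures how far a finite batch limits her in the affine case: more data makes her shortfall vanish. Finite-sample rates for richer models, penalized fits and equilibria among several strategic bidders remain open.

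## References

- M. Abeille, C. Calauzènes, N. El Karoui, T. Nedelec, V. Perchet. Explicit shading strategies for repeated truthful auctions. arXiv:1805.00256, 2018.
- O. Dekel, F. Fischer, A. Procaccia. Incentive compatible regression learning. *JCSS*, 2010.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- P. Dütting, Z. Feng, H. Narasimhan, D. Parkes, S. Ravindranath. Optimal auctions through deep learning. *ICML*, 2019.
- N. Golrezaei, M. Lin, V. Mirrokni, H. Nazerzadeh. Boosted second price auctions: revenue optimization for heterogeneous bidders. *KDD*, 2021.
- J. Hartline, T. Roughgarden. Simple versus optimal mechanisms. *EC*, 2009.
- Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe, Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.
- P. Huber. *Robust Statistics*. Wiley, 1981.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
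- T. Nedelec, M. Abeille, C. Calauzènes, B. Heymann, V. Perchet, N. El Karoui. Thresholding at the monopoly price. arXiv:1808.06979, 2018.
- T. Nedelec, J. Baudet, V. Perchet, N. El Karoui. Adversarial learning in revenue-maximizing auctions. *AAMAS*, 2021.
- T. Nedelec, N. El Karoui, V. Perchet. Learning to bid in revenue-maximizing auctions. *ICML*, 2019.
- P. Tang, Y. Zeng. The price of prior dependence in auctions. *EC*, 2018.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *JAMS*, 1996.

## A Proof of Theorem 1

### A.1 A point where the model cannot flatten

**Lemma 5.** *There are $g^*\in\mathcal H$ and $u,\ell>0$, with $u+\ell<\varepsilon$, such that:*

1. *$g^*(b)\le b-u$ on $[0,u]$, and $0\le g^*(b)\le2(b-u)$ on $[u,u+\ell]$;*
2. *if $g_n\in\mathcal H$ converges pointwise to $g^*$ on $(0,u)$, then for all large $n$,*
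$$g_n(y)-g_n(x)\ge(y-x)/4\qquad\text{whenever }u\le x\le y\le u+\ell .$$

*Proof.* Say that an open interval $J$ *oscillates* for $g$ if the third differences
$$g(x+3h)-3g(x+2h)+3g(x+h)-g(x),\qquad h>0,\quad[x,x+3h]\subset J,$$
take both positive and negative values. Such an interval must contain one of the exceptional points in (A2). Hence no $g\in\mathcal H$ has more than $k$ disjoint oscillating intervals.

Choose $g^\circ\in\mathcal H$ with the largest possible number of disjoint oscillating intervals whose right endpoints are below $\varepsilon$. This number may be zero. Choose $u$ and $\ell$ so that $[u-5\ell,u+5\ell]\subset(0,\varepsilon)$ lies to the right of these intervals and contains no exceptional point of $g^\circ$. Set
$$g^*(b)=b-u+\lambda\big(g^\circ(b)-g^\circ(u)\big),$$
with $\lambda>0$ so small that $1\le(g^*)'\le1.05$ on $[u-5\ell,u+5\ell]$. Then $g^*\in\mathcal H$ by (A1), item 1 holds, and $g^*$ has the same oscillating intervals as $g^\circ$.

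Now let $g_n\to g^*$ pointwise on $(0,u)$. Oscillation is witnessed by strict inequalities at finitely many points, so for large $n$ the chosen intervals oscillate for $g_n$. By maximality, $(u-5\ell,u+5\ell)$ does not. For large $n$, the mean slopes of $g_n$ on $[u-4\ell,u-3\ell]$ and on $[u-2\ell,u-\ell]$ also lie in $(0.9,1.1)$.

Fix such an $n$. Let $g$ be the convolution of $g_n$ with a smooth probability kernel of sufficiently small support. On $[u-4\ell,u+4\ell]$, the function $g$ is smooth and non-decreasing, its third differences have one sign, and its two mean slopes remain in $(0.9,1.1)$. Thus $g'$ is convex or concave there. By the mean value theorem, $g'$ takes values in $(0.9,1.1)$ at some $x_1\in[u-4\ell,u-3\ell]$ and some $x_2\in[u-2\ell,u-\ell]$.

Let $x\in[u,u+\ell]$. If $g'$ is convex, then
$$g'(x)\ge g'(x_2)+\big(g'(x_2)-g'(x_1)\big)\frac{x-x_2}{x_2-x_1}\ge0.9-0.2\cdot3>\tfrac14 .$$
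If $g'$ is concave, then $g'(u+4\ell)\ge0$ gives
$$g'(x)\ge g'(x_2)\frac{u+4\ell-x}{u+4\ell-x_2}\ge0.45 .$$
Integrating and letting the kernel shrink proves item 2. ∎

### A.2 Bids with a deterministic cap

Fix $\delta=\varepsilon/4$. For small $\sigma>0$ put $T=\sigma^{-(p+1)/2}$. Since $p>1$, as $\sigma\to0$ we have
$$T\sigma\to\infty,\qquad T\sigma^p\to0 .$$
We always assume $3\sigma\le\ell$ and $\sigma\le\delta$.

Let $\varphi=\min(g^*,0)$, which equals $g^*$ on $[0,u]$ and vanishes afterwards. Let $W\ge0$ have hazard rate $1/w$, where
$$w(b)=\sigma/\delta-T\varphi(b).$$
This hazard rate is positive, continuous and non-decreasing. By item 1 of Lemma 5,
$$\mathbb P(W<u)\le\int_0^u\frac{db}{\sigma/\delta+T(u-b)}=\frac{\log(1+Tu\delta/\sigma)}{T}\longrightarrow0 .\tag{3}$$
Given $W\ge u$, the variable $(W-u)/\sigma$ is exponential with rate $\delta$. For small $\sigma$, the density $\mathbb P(W>b)/w(b)$ is at least $1/(CT)$ on $(0,u)$, with $C$ independent of $\sigma$.

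For $g\in\mathcal H$ and $t\in I=[u+2\sigma,u+3\sigma]$, define
$$\rho(g,t)=\frac{g(\min(W,t))-\varphi(W)}{\sigma},\qquad\Lambda(g,t)=\mathbb E|\rho(g,t)|^p,\qquad\Lambda^*=\inf_{\mathcal H\times I}\Lambda .$$
The variable $\rho(g^*,t)$ vanishes on $\{W<u\}$ and lies in $[0,6]$ otherwise. Hence $\Lambda^*\le6^p$.

**Lemma 6.** *There is $c>0$ such that, for all small $\sigma$ and all $(g,t)\in\mathcal H\times I$,*
$$\Lambda(g,t)\le\Lambda^*+c\quad\Longrightarrow\quad g(t)\ge c\sigma .$$

*Proof.* Otherwise there are $\sigma=\sigma_n\to0$ and pairs $(g_n,t_n)$ with $\Lambda(g_n,t_n)\le\Lambda^*+1/n$ and $g_n(t_n)<\sigma/n$. The density bound gives
$$\int_0^u|g_n-g^*|^p\le CT\sigma^p(6^p+1)\longrightarrow0 .$$
The $g_n$ are monotone and $g^*$ is continuous, so $g_n\to g^*$ pointwise on $(0,u)$. Lemma 5 then gives $g_n(u+\sigma)\le g_n(t_n)-\sigma/4$ for large $n$.

Write $\rho_n=\rho(g_n,t_n)$ and $A=\{u\le W\le u+\sigma\}$. For large $n$ we have $\rho_n\le1/n$ on $\{W\ge u\}$ and $\rho_n\le-1/5$ on $A$. Moreover $\mathbb P(A)\to1-e^{-\delta}$.

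Put $\nu=(1-e^{-\delta})10^{1-p}$ and fix $s\in(0,1/10]$ with $s^{p-1}\le\nu/2$. Let $\chi(x)=\operatorname{sign}(x)|x|^{p-1}$. For $0\le y\le s$, Hölder's inequality on $\{W<u\}$ yields
$$\mathbb E\chi(\rho_n+y)\le(s+1/n)^{p-1}-10^{1-p}\,\mathbb P(A)+\|\rho_n+y\|_p^{p-1}\,\mathbb P(W<u)^{1/p}.$$
The norms are bounded. By (3), the right side is therefore at most $-\nu/4$ for large $n$, uniformly in $y$. Consequently,
$$\Lambda(g_n+s\sigma,t_n)-\Lambda(g_n,t_n)=p\int_0^s\mathbb E\chi(\rho_n+y)\,dy\le-ps\nu/4 .$$
Since $g_n+s\sigma\in\mathcal H$, this contradicts $\Lambda(g_n,t_n)\le\Lambda^*+1/n$ for large $n$. ∎

### A.3 Back to the seller's regression

A deterministic cap would create an atom, so we randomize it. The map $t\mapsto\Lambda(g,t)$ is continuous. Hence there are $\tilde g\in\mathcal H$ and $t_1<t_2$ in $I$ with $\Lambda(\tilde g,t)\le\Lambda^*+\sigma$ on $[t_1,t_2]$. Let $\tau$ be independent of $W$, with cdf $\big((t-t_1)/(t_2-t_1)\big)^2$ on $[t_1,t_2]$. The bid distribution is the law of
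$$B=\min(W,\tau).$$

Its support is $[0,t_2]\subset[0,\varepsilon]$. Its hazard rate is the sum of those of $W$ and $\tau$, so it is positive, continuous and non-decreasing on $[0,t_2)$.

On $\{W<u\}$ we have $\psi_B(B)-T\varphi(W)=W-\sigma/\delta$. On $\{W\ge u\}$ we have $\varphi(W)=0$ and $-\sigma/\delta\le\psi_B(B)\le\varepsilon$. Thus $|\psi_B(B)-T\varphi(W)|\le1$, and in particular $\psi_B$ is bounded. By Minkowski's inequality and independence, every $g\in\mathcal H$ satisfies
$$\Big|\,\|\psi_B(B)-Tg(B)\|_p-T\sigma\big(\mathbb E\Lambda(g,\tau)\big)^{1/p}\Big|\le1 .$$

By (A1), any fit can be written as $Tg$ with $g\in\mathcal H$. Comparing its loss with that of $T\tilde g$ gives
$$\big(\mathbb E\Lambda(g,\tau)\big)^{1/p}\le(\Lambda^*+\sigma)^{1/p}+\frac3{T\sigma}.$$
Since $\Lambda^*\le6^p$, the non-negative variable $\Lambda(g,\tau)-\Lambda^*$ has mean $o(1)$, uniformly over all fits. Markov's inequality and Lemma 6 show that $Tg(\tau)\ge cT\sigma$ with probability $1-o(1)$.

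Finally, $cT\sigma\to\infty$ and
$$\mathbb P(B=\tau)\ge\mathbb P(W>u+3\sigma)\to e^{-3\delta}\ge1-3\varepsilon/4 .$$
For small $\sigma$, every fit therefore satisfies $\mathbb P(Tg(B)\ge S)\ge1-\varepsilon$. ∎

## B Proof of Theorem 2

The shortfall of a strategy is
$$\Delta_N=\mathbb EX-U_N(\beta)=\mathbb E\big[X\mathbf 1_{\text{lose}}+\text{price}\cdot\mathbf 1_{\text{win}}\big].$$
In each part of the proof we choose $\pi$ of order $\log N/N$ and set
$$\delta=\pi^{1/(3+2\alpha)},\qquad R=\pi^\kappa=\delta^{1+\alpha}=\sqrt{\pi/\delta}.$$

### B.1 The upper bound

Let $Z\le\bar z$, $\pi=12\log N/N$ and $m=49\bar zR$. Use the three bids of Lemma 2, with probabilities $\pi$, $\delta$ and $1-\pi-\delta$.

By the Chernoff bound, the empirical frequencies satisfy the hypothesis of Lemma 2 except with probability $4e^{-N\pi/12}=4/N$. When they do, $g(m)>\bar z$, so the bid $m$ always wins. Therefore
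$$\Delta_N\le m+L(2\delta)+4\,\mathbb EX/N=O(R).$$

### B.2 The lower bound

Let $\pi=\log N/(4N)$. Suppose, for a contradiction, that along a subsequence of $N$ there are strategies with $\Delta_N=o(R)$. Below, "w.h.p." means with probability tending to one along this subsequence.

Write the observed bids as $B_i=Q(V_i)$, where $Q=\beta\circ F^{-1}$ is non-decreasing and the $V_i$ are independent and uniform on $(0,1)$. Let $b_0$, $\bar B$ and $s^2$ be the empirical minimum, mean and variance, and let $D=\bar B-b_0$. Since $s^2\ge D^2/N$, the slope satisfies $1/2\le a\le N$. Put
$$\theta=Q(\delta),\qquad M=Q(1/2),\qquad A=\sum_i(\theta-B_i)_+,\qquad\eta=\mathbb EA/N .$$

Fix $z>0$ with $\zeta=\mathbb P(Z\ge z)>0$. If $g(Q(q))<z$, then all values of quantile at most $q$ lose whenever $Z\ge z$. Hence
$$\Delta_N\ge\zeta\,L(q)\,\mathbb P\big(g(Q(q))<z\big)\qquad\text{for }0<q<1.\tag{4}$$

**Step 1: typical batches.** A winner pays
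$$\max\Big(b_0,\ \bar B+\frac{Z-b_0}{a}\Big)\ge\max(b_0,\bar B-2b_0)\ge\bar B/3 .$$
It follows that
$$\Delta_N\ge\mathbb E\min(X,\bar B/3)\ge\mathbb E\min(X,1)\cdot\mathbb E\min(\bar B/3,1),$$
so $\bar B/R\to0$ in probability. W.h.p. at least $N/3$ of the $V_i$ exceed $1/2$, and then $\bar B\ge M/3$. Thus
$$\theta\le M=o(R).\tag{5}$$

By (4) with $q=\delta$, we have $g(\theta)\ge z$ w.h.p. Also $b_0\le\bar B\le z/2$ w.h.p., and then $a\le N$ gives $\theta-\bar B\ge z/(2N)$. So w.h.p.
$$A=N(\theta-\bar B)+\sum_i(B_i-\theta)_+\ge\frac z2+\frac N3(M-\theta).$$
Taking expectations, for large $N$,
$$N\eta\ge z/3,\qquad M-\theta\le4\eta .\tag{6}$$

**Step 2: an unfavorable batch.** Let $n=N\pi=\frac14\log N$. For $j\ge1$ put
$$q_j=\pi(1-2^{-j}),\qquad d_j=M-Q(q_j)\in[0,M].$$
Let $j$ be the first index such that $2^j\ge\sqrt n$ or $d_{j+1}\ge d_j/2$. Then $d_j\le2^{1-j}M$, and one of two cases holds:

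- (i) $2^j\ge\sqrt n$, so that $d_j\le2M/\sqrt n$;
- (ii) $2^j<\sqrt n$ and $d_{j+1}\ge d_j/2$, so that $N(q_{j+1}-q_j)=n2^{-j-1}>\sqrt n/2$.

Let $\mathcal E$ be the event that all $V_i\ge q_j$. Then
$$\mathbb P(\mathcal E)\ge(1-\pi)^N=(1-o(1))N^{-1/4}.$$
Given $\mathcal E$, the $V_i$ are independent and uniform on $[q_j,1]$.

The conditional mean of $A$ is $(N\eta-O(n\theta))/(1-q_j)$, which is $(1+o(1))N\eta$ by (5) and (6). The summands of $A$ lie in $[0,\theta]$, so its conditional variance is at most $\theta$ times this mean, which is $o((N\eta)^2)$. Chebyshev's inequality, applied to $A$ and to three binomial counts, shows that w.h.p. given $\mathcal E$:

- $N\eta/2\le A\le2N\eta$;
- at most $2N\delta$ of the $V_i$ are below $\delta$;
- at least $N/3$ of the $V_i$ exceed $1/2$;
- in case (ii), at least $n2^{-j-2}$ of the $V_i$ lie in $[q_j,q_{j+1}]$.

**Step 3: the score of the median.** Consider a batch in $\mathcal E$ with these four properties. Pairing each bid below $M$ with the bids that are at least $M$ gives
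$$s^2=\frac1{N^2}\sum_{i<l}(B_i-B_l)^2\ge\frac1{3N}\sum_i(M-B_i)_+^2 .\tag{7}$$
The sum $A$ has at most $2N\delta$ non-zero terms. By (7) and the Cauchy–Schwarz inequality,
$$s^2\ge\frac{A^2}{6N^2\delta}\ge\frac{\eta^2}{24\delta}>0 .$$
Together with (6), this gives
$$M-\bar B\le M-\theta+A/N\le6\eta\le30\sqrt\delta\,s .\tag{8}$$

Since $A>0$, we have $Q(q_j)\le b_0<M$. If $\bar B\ge M$, then $g(M)\le b_0\le M$.

Suppose instead that $\bar B<M$, so that $D\le d_j$. In case (i),
$$D^2/s\le\sqrt N\,D\le2M/\sqrt\pi .$$
In case (ii), inequality (7) gives $s^2\ge\pi2^{-j}d_j^2/48$, and therefore
$$D^2/s\le7\cdot2^{j/2}d_j/\sqrt\pi\le10M/\sqrt\pi .$$
In both cases, (2) and (8) yield
$$g(M)=b_0+\frac12\Big(1+\frac{D^2}{s^2}\Big)(M-\bar B)\le\frac32M+150\,\frac MR .$$
By (5), this tends to zero.

We conclude that $\mathbb P(g(M)<z)\ge(1-o(1))N^{-1/4}$. Inequality (4) with $q=1/2$ now gives $\Delta_N=\Omega(N^{-1/4})$. Since $\kappa\ge1/3$, this contradicts $\Delta_N=o(R)$. ∎
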